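# Learning Sparser Perceptrons Without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that PAC-learns $s$-sparse $k$-perceptrons by $k$-perceptrons, under every distribution, without searching all conjunctions of $k$ inputs. It runs in time $n^{O(pk)}$, where the fraction $p$ is chosen by the user. The best published trade-off at this running time uses $s^{O(1/p)}$ weights and a comparable number of examples, and the polynomial approximation behind it is known to be optimal. We reduce both quantities to roughly $s^{O(\log k/\sqrt p)}$ when $p^2k$ exceeds about $\log s\log n$. We also obtain $s^{o(1/p)}$ with no condition on $n$, a bound that applies to constant $k$.

## 1 Introduction

A perceptron over conjunctions is a natural way to describe a concept, and the fewer weights it has, the less data is needed to justify it. Jackson and Craven (1996) showed that a majority of $s$ conjunctions, each of at most $k$ out of $n$ inputs, can be learned by a perceptron of the same kind with about $s^2$ weights. Their algorithm boosts a weak learner that tries every conjunction. It therefore takes time $n^k$, which is why their theorem is stated for constant $k$.

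Later work shortens the search at the price of a larger hypothesis. A conjunction of $k$ inputs can be approximated to within $1/s$ by a polynomial of degree $O(pk)$ and total weight $s^{O(1/p)}$, for any $p\ge\sqrt{(\log s)/k}$. This was shown, up to logarithmic factors in the exponent, by Servedio et al. (2012) for constant error and by Kanade and Thaler (2014), who applied it to learning. Huang and Viola (2022) removed those factors and proved the weight optimal. With boosting, such polynomials give time $n^{O(pk)}$ and hypotheses of size $s^{O(1/p)}$. We know of no better published trade-off in terms of $k$.

We improve the dependence on $1/p$ in the exponent quadratically. For example, suppose that $\log n$ and $\log s$ are $k^{o(1)}$. In time $\exp(k^{1/2+o(1)})$, the earlier approach uses $\exp(k^{1/2+o(1)})$ weights and examples, while ours uses $\exp(k^{1/4+o(1)})$. Our hypothesis is again a perceptron over conjunctions of at most $k$ inputs, with integer weights.

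The algorithm avoids the lower bound for polynomials by adapting to the distribution. It first guesses scores for the inputs, and then suppresses the examples that falsify inputs of large total score. We borrow the idea of eliminating inputs by guessing examples from Diakonikolas et al. (2025), whose bounds depend on $n$ rather than $k$. The main new step is a second kind of guess, which ensures that correlated failures of the target conjunction's inputs are confined to small sets of inputs.

## 2 Sparse Perceptrons

We identify an instance with the set $x\subseteq[n]$ of inputs that are *false* in it. For $w\subseteq[n]$, let $g_w(x)$ be $1$ if $x\cap w=\emptyset$ and $0$ otherwise. Thus $g_w$ is the conjunction of the inputs in $w$, and $g_ug_v=g_{u\cup v}$. Negated inputs can be accommodated by doubling $n$.

As in Jackson and Craven (1996), $C_k$ is the set of functions $\pm(2g_w-1)$ with $|w|\le k$. It contains both constants and has at most $2(n+1)^k$ members. An *$s$-sparse $k$-perceptron* is the sign of a nowhere-zero sum of at most $s$ members of $C_k$, with repetitions allowed. The class of these functions is $\mathcal P_{k,s}$. For instance, every $k$-DNF formula with $t$ terms lies in $\mathcal P_{k,2t-1}$.

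Throughout, $3\le k\le n$ and $0<p\le1$, and we write
$$\ell=\ln(3s),\qquad L=\ln n,\qquad G=1/p,\qquad \lambda=G\ell .$$
Constants hidden by $O(\cdot)$ are absolute, and real arithmetic has unit cost.

## 3 The Learning Algorithm

We first recall how boosting reduces learning to weak learning. We then state our result and build the weak learner that it requires.

### 3.1 PAC Learning and Boosting

In the model of Valiant (1984), the learner receives independent examples from an unknown distribution, labeled by a target $f$. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. It learns *by* $\mathcal H$ if the hypothesis lies in $\mathcal H$. Our learner is given $k$, $s$ and $p$.

We use AdaBoost (Freund & Schapire, 1997) with a fixed step. Suppose that, for every distribution $D$ on a training set of $m$ examples, we can find $h\in C_k$ with $E_D[fh]\ge\gamma$. At stage $i$, give example $x$ the weight $\exp(-\gamma f(x)\sum_{t<i}h_t(x))$, and find $h_i$ for the normalized weights.

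By Hoeffding's lemma, each stage multiplies the total weight by at most $e^{-\gamma^2/2}$. A misclassified example has weight at least $1$. Hence, if $r$ is the least odd integer with $r\ge2\gamma^{-2}\ln(2/\epsilon)$, the majority of $h_1,\dots,h_r$ has training error at most $\epsilon/2$.

A fixed hypothesis of true error greater than $\epsilon$ has so small a training error with probability at most $e^{-\epsilon m/8}$. By a union bound,
$$m=\left\lceil 8\epsilon^{-1}\left(r\ln\big(2(n+1)^k\big)+\ln(2/\delta)\right)\right\rceil \tag{1}$$
examples give true error at most $\epsilon$, except with probability $\delta/2$.

We will also use the following Chernoff bound. If $X$ is a sum of independent $\{0,1\}$ variables, then
$$\Pr[X\ge K]\le (e\,E[X]/K)^K\le e^{-K}\qquad\text{for } K\ge e^2E[X]. \tag{2}$$

### 3.2 PAC-Learning with a Partial Search

**Theorem 1** *Suppose that either*

*(a) $\theta=\dfrac{\ln k}{\sqrt p}$ and $p^2k\ge \ell\ln n$, or*

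*(b) $\theta=\dfrac1p\cdot\dfrac{\ln\ln(16/p)}{\ln(16/p)}$ and $pk\ge\theta\ell$.*

*Then $\mathcal P_{k,s}$ is PAC-learnable by $\mathcal P_{k,r}$, where*
$$r=(3s)^{O(\theta)}\ln(2/\epsilon).$$
*The algorithm uses $O\big((rk\ln n+\ln(2/\delta))/\epsilon\big)$ examples and runs in time $n^{O(pk)}\,\mathrm{poly}(1/\epsilon,\ln(2/\delta))$.*

In both cases $\theta\ell\le pk$. As in Jackson and Craven's proof, the starting point is the following lemma (Goldmann et al., 1992).

**Lemma 1 (Goldmann, Håstad, Razborov)** *If $f\in\mathcal P_{k,s}$, then for every distribution $D$ some $h\in C_k$ has $E_D[fh]\ge1/s$.*

Fix a distribution $D$ on the training set and write $\langle h\rangle=E_D[fh]$. The function supplied by Lemma 1 has the form $\pm(2g_w-g_\emptyset)$. Consequently there is a set $w$, possibly empty, with
$$|w|\le k\qquad\text{and}\qquad|\langle g_w\rangle|\ge 1/(3s)=e^{-\ell}. \tag{3}$$
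We fix this $w$, which the learner does not know, and put $c(x)=|x\cap w|$. Most of our work goes into the next statement.

**Lemma 2** *Under the hypotheses of Theorem 1, there is a randomized procedure, running in time polynomial in $n$ and $m$, with the following property. Whenever (3) holds, with probability at least $n^{-O(pk)}$ it outputs a conjunction $g$ of at most $k$ inputs such that $|\langle g\rangle|\ge\gamma$, where $\gamma=e^{-O(\theta\ell)}$.*

Theorem 1 follows from this lemma. At each boosting stage, run the procedure $n^{O(pk)}\ln(2r/\delta)$ times and keep the best conjunction $g$. With probability at least $1-\delta/2$, every stage obtains $|\langle g\rangle|\ge\gamma$. Since $g$ is the average of $2g-1$ and $1$, one of the four functions $\pm(2g-1),\pm1$ then has correlation at least $\gamma$ with $f$. Section 3.1 gives the bounds on $r$ and $m$. The time bound follows because $\theta\ell\le pk$.

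To prove Lemma 2, we will pass from $w$ to a random subset of it. The loss is controlled by an inequality of a type used by Borwein et al. (1999).

**Lemma 3** *Let $F$ be a polynomial with $|F|\le1$ on the closed complex unit disc, and let $0<\rho\le1$. Then*
$$\max_{0\le q\le\rho}|F(1-q)|\ge|F(0)|^{\pi/\rho}.$$

*Proof.* We may assume $\rho<1$. Put $t=\rho/(2-\rho)$. The map $z\mapsto\sqrt{\big(\frac{1-z}{1+z}\big)^2-t^2}$ takes the disc, slit along $[1-\rho,1]$, conformally onto the right half-plane. The slit corresponds to the segment $[-it,it]$, and $0$ goes to $\sqrt{1-t^2}$. So the harmonic measure of the slit, seen from $0$, is $\frac2\pi\arcsin t\ge\rho/\pi$. If $\eta\le1$ is the maximum of $|F|$ on the slit, the two-constants theorem gives $|F(0)|\le\eta^{\rho/\pi}$. ∎

Let $F(z)=\langle z^{c}\rangle$, so that $F(0)=\langle g_w\rangle$. If $v$ contains each element of $w$ independently with probability $q$, then $E_v\langle g_v\rangle=F(1-q)$. Suppose that $q\le p$ and $|F(1-q)|\ge e^{-t}$. By (2), sets larger than $e^2pk+t+1$ contribute at most $e^{-t-1}$ to this expectation. Thus some $v\subseteq w$ has
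$$|v|\le e^2pk+t+1\qquad\text{and}\qquad|\langle g_v\rangle|\ge e^{-t-1}. \tag{4}$$

Lemma 3 allows $t=\pi G\ell$, which recovers the known trade-off. When $G=O(\theta)$, it also proves Lemma 2: simply guess $v$. We may therefore assume from now on that
$$G\ge C_0\ln^2k\ \text{ in case (a)},\qquad G\ge C_0\ \text{ in case (b)}, \tag{5}$$
for a large absolute constant $C_0$.

Let $C_1\ge1$ be the absolute constant determined by the proof of Lemma 6 below. It does not depend on $C_0$. Put
$$A=C_1\theta\ell,\qquad b=\lceil12(A+2)\rceil,\qquad \kappa=\tfrac14\ln G,$$
$$j=\lceil100\,\ell\sqrt G\rceil,\qquad \tau=\ell/L,\qquad H=4jGL .$$
Under (5), both $\theta/G$ and $\theta\ell/k$ tend to $0$ uniformly as $C_0$ grows. We choose $C_0$ so that
$$A\ge\ell,\qquad\kappa\ge8,\qquad 15b\le\min(\lambda,k),\qquad C_1pk\le k/2. \tag{6}$$

### 3.3 Scoring the Inputs

The procedure is shown in Figure 1. It keeps a score $\alpha_a\ge0$ for each input $a$ and changes the scores multiplicatively, in the manner of Winnow (Littlestone, 1988).

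Write $\alpha(x)=\sum_{a\in x}\alpha_a$, and call $x$ *light* if $\alpha(x)\le4\lambda$. Let $D_\alpha$ be the restriction of $D$ to light examples, without renormalization. We write $D_\alpha[h]$ for the integral of $h$ with respect to it.

For a sequence $T=(a_1,\dots,a_i)$ of inputs, let $T_0,\dots,T_i$ be its prefixes, where $T_0$ is empty. Let $\chi_T(x)$ indicate that every entry of $T$ belongs to $x$, and let $Ta$ be $T$ followed by $a$. Define
$$\beta(a\mid T)=\frac{D_\alpha[\chi_{Ta}]}{D_\alpha[\chi_T]},\qquad Z_T(a)=\sum_{t=0}^{i}\beta(a\mid T_t),\qquad z_T(a)=\min\{1,Z_T(a)/\tau\},$$
with $0/0=0$. All of these can be computed from the training set.

---

**Guess**

**Input:** distribution $D$ on the training set, and the parameters of Section 3.2

**Algorithm:**

1. For all $a$, set $\alpha_a\leftarrow k/n$.
2. At most $kL/G+1$ times, take one of the following four actions, chosen uniformly. After each action, halve all scores while their total exceeds $2k$.
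   - *Stop.* Go to step 3.
   - *Strike.* Draw $x$ from $D$, and set $\alpha_a\leftarrow0$ for $a\in x$.
   - *Raise on an example.* Draw $x$ from $D$, and set $\alpha_a\leftarrow\sqrt G\,\alpha_a$ for $a\in x$.
   - *Raise on a sequence.* Draw $T$ uniformly from the sequences of fewer than $j$ inputs. Compute $z_T$, and set $\alpha_a\leftarrow(1+z_T(a))\alpha_a$ for all $a$.
3. Draw $v$ uniformly from the sets of at most $C_1pk$ inputs.
4. Draw $i$ uniformly from $\{0,\dots,b\}$. Put each input $a$ into $u$ independently with probability $1-2^{-i\alpha_a/(2\lambda)}$.

**Output:** $g_{u\cup v}$ if $|u\cup v|\le k$, and $g_\emptyset$ otherwise

Figure 1: One trial of the weak learner.

---

We call the scores *settled* if they satisfy the following three conditions.

- **(S1)** $\Pr_D[g_w(x)=1\text{ and }\alpha(x)>\lambda]\le e^{-\ell}/4$.
- **(S2)** For every integer $t\ge4\lambda\sqrt G/\kappa$, the $D_\alpha$-measure of $\{x:c(x)=t\}$ is at most $e^{-2\kappa t/G}$.
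- **(S3)** For every sequence $T$ of fewer than $j$ inputs, $\sum_{a\in w}z_T(a)\le3H$.

**Lemma 4** *With probability at least $n^{-5pk}/4$, step 2 ends with settled scores.*

*Proof.* Consider the potential
$$\Phi=\sum_a\alpha_a-\sum_{a\in w}(1+\ln\alpha_a).$$
It is nonnegative, and initially it is at most $k+k\ln(n/k)\le kL$. Halving scores whose total exceeds $2k$ changes it by less than $-k+k\ln2<0$.

We claim that if the scores are not settled, then for some $\Delta\ge G$, one of the actions lowers $\Phi$ by at least $\Delta$ with probability at least $e^{-3\Delta/G}$.

If (S1) fails, then with probability at least $e^{-\ell}/4\ge e^{-3\ell}$, a strike removes total score at least $\lambda$ without touching $w$. Take $\Delta=\lambda$.

If (S2) fails at $t$, then with probability at least $e^{-2\kappa t/G}$, the example drawn for a raise is light and has $c(x)=t$. The potential then changes by at most $4\lambda\sqrt G-2\kappa t\le-\kappa t$. Take $\Delta=\kappa t$.

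Finally, suppose that (S3) fails at $T$. Since $D_\alpha$ is supported on light examples, $\sum_a\alpha_a\beta(a\mid T')\le4\lambda$ for every sequence $T'$. As $T$ has at most $j$ prefixes,
$$\sum_a\alpha_az_T(a)\le4j\lambda/\tau=H.$$
Because $\ln(1+z)\ge z\ln2$ on $[0,1]$, raising on $T$ changes $\Phi$ by at most $H-3H\ln2\le-H$. The sequence $T$ is drawn with probability at least $n^{-j}=e^{-H/(4G)}$. Take $\Delta=H$. This proves the claim.

Counting the choice of action, each such step has probability at least $e^{-5\Delta/G}$. There can be at most $kL/G$ such steps. By backward induction, from a state of potential $\Phi$ reached by such steps, we stop at settled scores with probability at least $\frac14e^{-5\Phi/G}$. Applying this to the initial state proves the lemma. ∎

### 3.4 Restricting to Light Examples

Fix settled scores. We would like to ignore the examples that are not light, but the output must be a conjunction. We therefore express the restriction through random conjunctions.

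Let $\phi(x)$ be the probability of at least $b/2$ heads in $b$ tosses of a coin with bias $\xi(x)=2^{-\alpha(x)/(2\lambda)}$. The bias is at least $1/\sqrt2$ when $\alpha(x)\le\lambda$, and it is below $1/4$ when $x$ is not light. By Hoeffding's inequality,
$$\phi(x)\ge1-e^{-b/12}\ \text{ if }\alpha(x)\le\lambda,\qquad \phi(x)\le e^{-b/12}\ \text{ if $x$ is not light}. \tag{7}$$

Define $\langle h\rangle_\alpha=D_\alpha[f\phi h]$, and note that $|\langle h\rangle_\alpha|\le D_\alpha[|h|]$. By (3), (S1) and (7),
$$|\langle g_w\rangle_\alpha|\ge e^{-\ell}-e^{-\ell}/4-e^{-b/12}\ge e^{-2\ell}. \tag{8}$$

**Lemma 5** *If $|\langle g_v\rangle_\alpha|\ge e^{-A}$, then with probability $e^{-O(A)}$, step 4 yields a set $u$ with $|u|\le k/2$ and $|\langle g_{u\cup v}\rangle|\ge e^{-O(A)}$.*

*Proof.* By (7), $|\langle\phi g_v\rangle|\ge e^{-A}/2$. As a polynomial in $\xi$, the function $\phi$ has degree at most $b$, and the absolute values of its coefficients sum to at most $\sum_t\binom bt2^{b-t}=3^b$. So for some $i\le b$,
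$$|\langle\xi^ig_v\rangle|\ge\eta:=e^{-A}3^{-b}/2.$$
This $i$ is drawn with probability $1/(b+1)$. Given that it is drawn, $E_u[g_u(x)]=\xi(x)^i$. Since correlations are at most $1$ in absolute value, $|\langle g_{u\cup v}\rangle|\ge\eta/2$ with probability at least $\eta/2$.

The scores total at most $2k$, so $E|u|\le bk/\lambda\le k/15$. By (2) and (6), $\Pr[|u|>k/2]\le e^{-k/2}\le\eta/4$. Both conclusions therefore hold with probability at least $\eta/(4b+4)$. ∎

It remains to show that a suitable $v$ exists.

**Lemma 6** *If the scores are settled, then some $v\subseteq w$ has $|v|\le C_1pk$ and $|\langle g_v\rangle_\alpha|\ge e^{-C_1\theta\ell}$.*

Step 3 draws this $v$ with probability $n^{-O(pk)}$, and $|v|\le k/2$ by (6). Hence Lemmas 4, 5 and 6 together prove Lemma 2.

The next two subsections prove Lemma 6 in cases (a) and (b). Both use the polynomial
$$F_\alpha(z)=\langle z^c\rangle_\alpha .$$
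It is bounded by $1$ on the unit disc, and $|F_\alpha(0)|\ge e^{-2\ell}$ by (8).

### 3.5 The Square-Root Bound

In case (a), we subsample $w$ at rate $\sqrt p$ instead of $p$, which is where the saving arises. The resulting conjunction is too long to guess. We use (S3) to expand it into short conjunctions.

Define the *neighborhood* of a sequence $T$ by
$$N(T)=\{a\in w:Z_T(a)>\tau\}.$$
Neighborhoods grow as $T$ is extended. By (S3), $|N(T)|\le3H$ whenever $|T|<j$. Call a sequence $T=(a_1,\dots,a_i)$ of distinct elements of $w$ *free* if $a_t\notin N(T_{t-1})$ for every $t$.

**Lemma 7** *The sum of $D_\alpha[\chi_T]$ over all free sequences $T$ of length $j$ is at most $(12\lambda)^j$.*

*Proof.* Put $B(T)=\sum_{a\in w\setminus N(T)}\beta(a\mid T)$. Fix a sequence $T$ of length $j$ and an input $a\in w$. The indices $t<j$ with $a\notin N(T_t)$ form an initial segment. The sum of $\beta(a\mid T_t)$ over this segment is at most $\tau$, and it is also at most $Z_{T_{j-1}}(a)$. Summing over $a$ and using (S3), we get
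$$\sum_{t<j}B(T_t)\le\tau\sum_{a\in w}z_{T_{j-1}}(a)\le3H\tau=12j\lambda.$$
By the inequality of arithmetic and geometric means, $\prod_{t<j}B(T_t)\le(12\lambda)^j$. So every free $T$ with $D_\alpha[\chi_T]>0$ satisfies
$$D_\alpha[\chi_T]\le\prod_{t<j}\beta(a_{t+1}\mid T_t)\le(12\lambda)^j\prod_{t<j}\frac{\beta(a_{t+1}\mid T_t)}{B(T_t)}.$$
The last product is the probability of $T$ under a random process that chooses one entry at a time. These products therefore sum to at most $1$. ∎

Next we give a form of inclusion–exclusion in which only free sequences occur. It is in the spirit of Whitney's (1932) broken-circuit cancellation. Given a linearly ordered set $v\subseteq w$, call $T$ a *chain* if it is free, lies in $v$, and is increasing.

**Lemma 8** *There are sets $V(T)\subseteq v\cap N(T)$ such that, at every instance,*
$$\Big|\,g_v-\sum_{\text{chains }T,\ |T|<j}(-1)^{|T|}\chi_T\,g_{V(T)}\Big|\le\sum_{\text{chains }T,\ |T|=j}\chi_T .$$

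*Proof.* For a chain $T$, let $R(T)$ consist of the elements of $v\setminus N(T)$ that come after all entries of $T$. These are exactly the $a$ for which $Ta$ is a chain. For $a\in R(T)$, let $R(T)_{>a}$ be the part of $R(T)$ after $a$. If $x$ meets $R(T)$, exactly one element of the intersection comes last. Therefore
$$g_{R(T)}=1-\sum_{a\in R(T)}\chi_{(a)}\,g_{R(T)_{>a}}.$$
Since $N(T)\subseteq N(Ta)$, we have $R(T)_{>a}\setminus N(Ta)=R(Ta)$. Define
$$V(\emptyset)=v\cap N(\emptyset),\qquad V(Ta)=V(T)\cup\big(R(T)_{>a}\cap N(Ta)\big).$$
Multiplying the preceding identity by $\chi_Tg_{V(T)}$ gives
$$\chi_T\,g_{V(T)}\,g_{R(T)}=\chi_T\,g_{V(T)}-\sum_{a\in R(T)}\chi_{Ta}\,g_{V(Ta)}\,g_{R(Ta)}.$$
For the empty chain, the left side is $g_v$. Apply this recurrence to depth $j$. Each remaining term belongs to a chain $T$ of length $j$ and has absolute value at most $\chi_T$. ∎

*Proof of Lemma 6 in case (a).* By Lemma 3, some $q\le\sqrt p$ has
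$$|F_\alpha(1-q)|\ge e^{-2\pi\ell\sqrt G}\ge e^{-j/10}.$$
Let $v$ contain each element of $w$ independently with probability $q$, and give it a uniformly random order. Then $E|\langle g_v\rangle_\alpha|\ge e^{-j/10}$.

Let $Y$ be the sum of $D_\alpha[\chi_T]$ over chains of length $j$. A given free sequence of length $j$ is a chain with probability $q^j/j!$. By Lemma 7,
$$E[Y]\le\frac{(12\lambda q)^j}{j!}\le\Big(\frac{12e\,\ell\sqrt G}{j}\Big)^j\le e^{-j}.$$

Put $K=3e^2H\sqrt p+j\ln(ek)$. Let $I$ indicate that $|v\cap N(T)|\ge K$ for some free $T$ of length less than $j$. There are at most $k^j$ such sequences, and for each of them $E|v\cap N(T)|\le3H\sqrt p$. So (2) gives $E[I]\le e^{-j}$.

Consequently, some outcome satisfies
$$|\langle g_v\rangle_\alpha|-Y-I\ge e^{-j/10}-2e^{-j}\ge e^{-j}.$$
For this outcome $I=0$, because $|\langle g_v\rangle_\alpha|\le1$. By Lemma 8, some chain $T$ of length less than $j$ has
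$$|\langle\chi_Tg_{V(T)}\rangle_\alpha|\ge(ek)^{-j}\qquad\text{and}\qquad|V(T)|<K.$$
Finally, expand $\chi_T=\prod_{a\in T}(1-g_{\{a\}})$ into at most $2^j$ signed conjunctions. We obtain a set $v'\subseteq w$ with $|v'|\le K+j$ and $|\langle g_{v'}\rangle_\alpha|\ge(2ek)^{-j}$.

Now $K+j=O(G\ell L)$, which is $O(pk)$ because $p^2k\ge\ell L$. Also $j\ln(2ek)=O(\ell\sqrt G\ln k)=O(\theta\ell)$. Thus $v'$ is the required set. ∎

### 3.6 A Bound for Every Number of Inputs

When $k$ is constant and $n$ is large, (S3) says nothing, since $H$ grows with $\ln n$. Condition (S2) has no such dependence. We use it to bound $F_\alpha$ slightly beyond the unit disc.

*Proof of Lemma 6 in case (b).* Put $\sigma=\kappa/G=\kappa p$ and $M=5\ell\sqrt G$. Splitting the examples at $c=4\lambda\sqrt G/\kappa$ and using (S2), we find
$$D_\alpha[e^{\sigma c}]\le e^{4\ell\sqrt G}+\frac{e^{-4\ell\sqrt G}}{1-e^{-\sigma}}\le e^{M}.$$
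Hence $|F_\alpha(z)|\le e^M$ for $|z-1|\le\sigma$. Let $Q$ be the Taylor polynomial of $F_\alpha$ at $1$, of a degree $d$ chosen below. Cauchy's estimates give
$$|F_\alpha(z)-Q(z)|\le e^M\big(|z-1|/\sigma\big)^d\qquad\text{for }|z-1|\le\sigma/8.$$

Let $\eta$ be the maximum of $|F_\alpha|$ on $[1-p,1]$. Since $p\le\sigma/8$, we have $|Q|\le\eta+e^M\kappa^{-d}$ on that interval. By Chebyshev's extremal inequality, a real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^d$ on $[-y,y]$, for $y\ge1$. Rescaling, with $y=\kappa/4$, shows that on $[1-\sigma/8,1]$,
$$|F_\alpha|\le e^M8^{-d}+(\kappa/2)^d\big(\eta+e^M\kappa^{-d}\big)\le 2e^M2^{-d}+(\kappa/2)^d\eta .$$

By Lemma 3, $|F_\alpha|\ge e^{-J}$ somewhere on this interval, where $J=16\pi\ell/\sigma$. Taking $d=\lceil(M+J)/\ln2\rceil+2$ gives $\eta\ge e^{-J}\kappa^{-d}$. Both $J$ and $d$ are $O(\ell G/\kappa)$, so
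$$\ln(1/\eta)=O\big(\ell G(\ln\kappa)/\kappa\big)=O(\theta\ell).$$
The argument for (4) applies unchanged to $\langle\cdot\rangle_\alpha$. It gives a subset of $w$ of size $O(pk+\theta\ell)=O(pk)$ whose conjunction has correlation $e^{-O(\theta\ell)}$. ∎

This completes the proof of Theorem 1.

### 3.7 Practical Considerations

The learner never needs to recognize settled scores. It judges each trial only by the correlation of its output on the training set. All trials share that set, which is why the sample can be much smaller than the running time. For the same reason, the space used is polynomial in $n$ and $m$.

Lemma 2 uses nothing about the labels except (3), so the weak learner also applies to noisy labels. We have not optimized the constants, and we make no claim about performance at small values of $k$.

## 4 Analytical Evaluation

We have run no experiments. Table 1 compares proved guarantees for constant $\epsilon$ and $\delta$, omitting logarithmic factors in the first row. In the other rows, by (1), a sample larger than the hypothesis by a factor $O(k\ln n)$ suffices.

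Table 1: Running time and hypothesis size.

| method | time | size | condition |
|---|---|---|---|
| exhaustive search | $n^k\,\mathrm{poly}(n,s)$ | $s^2$ | none |
| polynomial approximation | $n^{O(pk)}$ | $(3s)^{O(1/p)}$ | $p^2k\ge\ell$ |
| Theorem 1(b) | $n^{O(pk)}$ | $(3s)^{O\left(\frac{\ln\ln(16/p)}{p\ln(16/p)}\right)}$ | $pk\ge\theta\ell$ |
| Theorem 1(a) | $n^{O(pk)}$ | $(3s)^{O(\ln k/\sqrt p)}$ | $p^2k\ge\ell\ln n$ |

Part (a) improves on the second row once $1/p$ exceeds a large multiple of $\ln^2k$. Suppose that $\ln n$ and $\ell$ are $k^{o(1)}$, and fix $0<t\le1/2$. At running time $\exp(k^{1-t+o(1)})$, the numbers of weights and examples fall from $\exp(k^{t+o(1)})$ to $\exp(k^{t/2+o(1)})$.

Part (b) gains less, but it applies in the constant-$k$ setting of Jackson and Craven. For fixed $p$, its hypotheses have size polynomial in $s$ and independent of $k$ and $n$. It also permits smaller $p$ than the second row does. For large $k/\ell$, the least admissible $p$ makes the exponent of $n$
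$$O\left(\sqrt{k\ell\cdot\frac{\ln\ln(k/\ell)}{\ln(k/\ell)}}\right)=o\big(\sqrt{k\ell}\big).$$

These comparisons have limits. We do not improve the size $s^2$ when the full time $n^k$ is available. For very small $s$, one can instead learn in time $n^{O(s)}$ with a hypothesis of size exponential in $s$ (Blum & Singh, 1990), so our bounds are of most interest when $s\ge1/p$. Finally, algorithms with bounds of the form $\exp(\tilde O(n^{1/3}))$ (Klivans & Servedio, 2004; Diakonikolas et al., 2025) are faster when $k$ is close to $n$, although their guarantees on hypothesis size are weaker than that of part (a).

## 5 Future Work

We do not know the best possible dependence of the hypothesis size on $p$. In particular, it is open whether the exponent can be polylogarithmic in $1/p$. A nearer goal is to combine the two parts of Theorem 1, obtaining size $s^{O(1/\sqrt p)}$ with no factor $\ln k$ and no condition on $n$.
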